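# NEAR-OPTIMAL DISTILLATION OF TEST-TIME SEARCH FROM SELECTED TRACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many examples are needed to imitate a teacher that samples many reasoning traces and publishes only one? Existing full-trace guarantees assume that nothing was discarded. We allow an arbitrary decoder, known to the learner, that makes at most $T$ adaptive sampling calls to an unknown generator. To each decoder we attach an *exposure modulus* $\omega$. It measures how far the output law can move when the generator changes only at steps that are rarely published. For a generator class of VC-subgraph dimension $V$, an improper information-theoretic learner with $n$ examples has expected squared Hellinger risk

$$O(\omega(\eta)+\eta),\qquad \eta=\frac{V\log(2Tn)}{n}.$$

Suppose the decoder reads text only through a judge's reports, each shared by infinitely many texts, and always publishes a nonempty trace. Then the worst-case risk over classes of dimension $V$ is $\omega(V/n)$, up to one logarithmic factor.

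The modulus separates standard decoders. In the worst case, at small constant error, best-of-$N$ selection needs $\widetilde\Theta(V)$ examples, voting among an odd number $N$ of rollouts needs $\widetilde\Theta(V\sqrt N)$, and width-two beam search with $N$ samples per node can need $\Omega(V2^N)$. For unrestricted logistic generators with $d$ Boolean features and horizon at least $d$, majority voting has sample complexity $\widetilde\Theta(d\min\{d,\sqrt N\}/\epsilon)$ in the worst case over feature maps.

## 1 INTRODUCTION

Reasoning traces used for training are often the survivors of a search. A teacher samples many continuations, compares them by a verifier, a vote, or a process score, and keeps one (Zelikman et al., 2022; Wang et al., 2023; Snell et al., 2024). A student is then trained to reproduce the result (Huang et al., 2023; Sessa et al., 2024). The student sees every step of the survivor. It sees none of the discarded traces, although they decided which trace survived.

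The theory of stochastic autoregressive learning has concentrated on two extremes. With unselected full traces, Dewasurendra (2026) learns unrestricted logistic generators of memory $d$ from $\widetilde O(d/\epsilon)$ examples, because the likelihood of one observed path has low algebraic degree. With final tokens alone, Doron-Arad et al. (2026a) show that $\widetilde\Theta(d^2/\epsilon)$ examples are needed at horizon $d^2$ under KL loss.

Selected traces have features of both. Suppose a teacher draws $N$ rollouts from a path law $q(\cdot\mid x)$ and publishes a random member of the majority. A trace $z$ with binary answer $a$ is published with probability

$$q(z\mid x)\,\frac{\Pr\{\mathrm{Bin}(N,\pi_a)>N/2\}}{\pi_a},\qquad \pi_a=\sum_{z'\text{ with answer }a}q(z'\mid x).$$

The whole path is observed, yet its likelihood contains the end-to-end marginal $\pi_a$. The observed-path degree bound no longer applies. For adaptive tree search, the likelihood is a sum over entire hidden trees.

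We determine how much of the full-trace advantage survives selection. The answer depends on a comparison between two generators at a single prompt. Their *exposure* is the probability that the published trace contains a step at which they are uncoupled. A decoder is hard to distill when two generators with small exposure can have very different output laws. The modulus $\omega$ records this tradeoff. For judge-based decoders (Definition 1) that always publish a nonempty trace, we prove

$$\tfrac1{64}\,\omega(V/n)\ \le\ \text{worst-case minimax risk at dimension }V\ \le\ C\log(2Tn)\,\omega(V/n). \tag{1}$$

Bounding $\omega$ gives the following worst-case sample complexities for small $\epsilon$.

| Decoder | Examples needed |
|---|---|
| Best-of-$N$, capped rejection sampling, stepwise best-of-$N$ | $\widetilde\Theta(V/\epsilon)$ |
| Plurality vote among $N$ rollouts, $N$ odd | $\widetilde\Theta(V\sqrt N/\epsilon)$ |
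| Width-two beam search, $N$ samples per node, a suitable scorer | $\Omega(V2^N/\epsilon)$ |

Each row has a short explanation. A candidate affects best-of-$N$ only by winning, and then it is published. A type of rollout with probability $1/\sqrt N$ can swing a vote while being published only about $1/\sqrt N$ of the time. In beam search, a branch can displace a rival and then lose, so it can control the output while almost never appearing in it.

**Contributions.**

1. We bound the risk of distilling any known sampling-based decoder by its exposure modulus. The bound allows misspecified data and needs no norm or coverage assumption.
2. We prove a lower bound for each judge-based decoder, which gives the characterization (1).
3. We bound the modulus for ranking, voting, and beam search.
4. For logistic generators with Boolean features, we show that majority voting interpolates between linear and quadratic dependence on the dimension.

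## 2 Setting

Let $\mathcal X$ and $\mathcal A$ be countable sets of prompts and steps. A step may be one token or a block of tokens. A state is a prompt followed by finitely many steps. A generator $g$ assigns a law $g(\cdot\mid s)$ on $\mathcal A$ to each state $s$. A class $\mathcal G$ has *dimension at most $V$*, for an integer $V\ge1$, if the sets

$$\{(s,a,r):g(a\mid s)>r\},\qquad g\in\mathcal G,$$

have VC dimension at most $V$.

Binary logistic generators with any fixed features in $\mathbb R^d$ have dimension at most $d$. In a $(p,D)$ polynomial path model, token probabilities are ratios of polynomials of degree at most $D$ in $p$ shared parameters. With blocks of $M$ tokens as steps, such a model has dimension $O(p\log(2MD))$ (Dewasurendra, 2026, Theorem 2).

We write $h^2(P,Q)=\frac12\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. The distance $h$ is a metric, and $\frac12\mathrm{TV}^2\le h^2\le\mathrm{TV}$. The letters $c,C$ denote positive universal constants whose values may vary.

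### 2.1 Decoders

**Definition 1 (Decoder).** A decoder with budget $T\ge1$ is a randomized procedure that grows a tree of states from the prompt $x$. It makes at most $T$ calls. In each call it chooses an existing node $s$, receives a fresh step $a\sim g(\cdot\mid s)$, and adds the child $sa$. It has no other access to $g$. Finally it publishes the trace from the root to one node, together with an optional message from a countable set. The law of this output is $P_{g,x}$.

The decoder is *judge-based* if $\mathcal X=\mathcal X_0\times\mathbb N$ and $\mathcal A=\mathcal A_0\times\mathbb N$, and its choices of nodes and messages depend only on first coordinates and its own randomness.

The first coordinate of a step is a judge's report, such as a score or an extracted answer. The second distinguishes texts that receive the same report. Both coordinates are published. Only the lower bound and Corollary 8 use this product structure.

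The learner knows the decoder and the class. It receives $n$ independent pairs with $X_i\sim P_X$ and $Y_i\sim S_{X_i}$, where $S_x$ is a law on outputs with at most $T$ steps. It returns a conditional law $\widehat Q$. Define

$$\mathcal R_n(\mathcal G,\alpha)=\inf_{\widehat Q}\ \sup\ \mathbb E\,\mathbb E_X h^2(P_{g_\star,X},\widehat Q_X).$$

The supremum is over all $P_X$, all $g_\star\in\mathcal G$, and all $S$ with $\mathbb E_Xh^2(S_X,P_{g_\star,X})\le\alpha$. The realizable case is $\alpha=0$. The sample space is countable, so no measurability condition on $\mathcal G$ is needed.

### 2.2 Exposure

Write $(s,a)\in y$ if the trace in $y$ takes step $a$ at state $s$.

**Definition 2 (Exposure modulus).** For arbitrary generators $g,g'$, put

$$e_x(g,g')=\mathbb E_{Y\sim P_{g,x}}\Bigg[1-\prod_{(s,a)\in Y}\min\Big\{1,\frac{g'(a\mid s)}{g(a\mid s)}\Big\}\Bigg].$$

For $\eta>0$, the exposure modulus of the decoder is

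$$\omega(\eta)=\sup_{x,g,g'}\ \frac{\eta\,h^2(P_{g,x},P_{g',x})}{\eta+e_x(g,g')+e_x(g',g)}.$$

To interpret $e_x(g,g')$, run the decoder with $g$ and independently *mark* each sampled step with probability $(1-g'(a\mid s)/g(a\mid s))_+$. The decoder does not see the marks. Exposure is the probability that the published trace contains a mark. This is the maximal coupling also used in speculative decoding (Leviathan et al., 2023).

The modulus involves neither a class nor a prompt distribution. It is nondecreasing, satisfies $\omega(\lambda\eta)\le\lambda\omega(\eta)$ for $\lambda\ge1$, and gives

$$h^2(P_{g,x},P_{g',x})\le\omega(\eta)\Big(1+\frac{e_x(g,g')+e_x(g',g)}{\eta}\Big). \tag{2}$$

## 3 Main results

The upper bound holds for every decoder.

**Theorem 3 (Distillation bound).** *Fix a decoder with budget $T$ and a class $\mathcal G$ of dimension at most $V$. For all $n\ge1$ and $\alpha\ge0$,*

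$$\mathcal R_n(\mathcal G,\alpha)\le C\,[\omega(\eta)+\eta],\qquad \eta=\alpha+\frac{V\log(2Tn)}{n}.$$

*The learner knows neither $P_X$ nor $\alpha$.*

The lower bound holds separately for each judge-based decoder.

**Theorem 4 (Decoder-wise lower bound).** *Fix a judge-based decoder. For all $V,n\ge1$ and $\alpha\ge0$,*

$$\sup_{\mathcal G}\mathcal R_n(\mathcal G,\alpha)\ge\frac1{64}\,\omega\Big(\alpha+\frac Vn\Big),$$

*where the supremum is over classes of dimension at most $V$. Finite classes suffice.*

**Corollary 5 (Characterization).** *If a judge-based decoder with budget $T$ always publishes at least one step, then, with the same supremum,*

$$\frac1{64}\,\omega\Big(\alpha+\frac Vn\Big)\le\sup_{\mathcal G}\mathcal R_n(\mathcal G,\alpha)\le C\log(2Tn)\,\omega\Big(\alpha+\frac Vn\Big).$$

Indeed, two generators with different constant second coordinates have disjoint output laws. Hence $\omega(\eta)\ge\eta/(\eta+2)\ge\min\{1,\eta\}/3$. Since the risk is at most one, this absorbs the additive term in Theorem 3.

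### 3.1 Ranking, voting, and beam search

Fix a finite rooted tree and fill its edges with steps sampled from the generator. Give each leaf a rank that depends only on its position, its own prompt and trace, and independent randomness. Different leaves must receive different ranks. A decoder is *rank-based* if, for every generator, its output has the law of the top-ranked trace. It may explore the tree lazily.

Best-of-$N$ is rank-based. So is rejection sampling capped at $N$ trials, which publishes the first trial if all fail. Softmax resampling is obtained by adding Gumbel noise to scores. Stepwise best-of-$N$ ranks the leaves of an $N$-ary tree lexicographically, by score and then index at each level. It needs only $MN$ calls at depth $M$.

*Plurality voting* draws $N$ independent rollouts of a fixed length and maps each to a finite answer set. It finds the most frequent answer, breaking ties in a fixed order, and publishes a uniformly random rollout with that answer.

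*Width-two beam search* samples $N$ children of each retained node. It merges candidates with identical report sequences and retains the best two under a score of those sequences. After the last round it publishes the best trace.

**Theorem 6 (Moduli of standard decoders).** *Let $0<\eta\le1$.*

*(a) Every rank-based decoder has $\omega(\eta)\le\eta$.*

*(b) For plurality voting with $N$ odd, if some prompt has two traces with different answers, then*

$$c\min\{1,\eta\sqrt N\}\le\omega(\eta)\le C\eta\sqrt{N\log(2N/\eta)}.$$

*The constants do not depend on the number of answers.*

*(c) There is a scorer for which three rounds of width-two beam search have $\omega(\eta)\ge c\min\{1,2^N\eta\}$ for every $N\ge2$. The budget is at most $5N$.*

*(d) Modify any decoder with budget $T$ so that, with probability $1/2$, it instead publishes the trace to a uniformly random sampled node. The modified decoder has $\omega(\eta)\le2T\eta$.*

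For judge-based decoders, parts (a)–(c) and Corollary 5 give the table in the introduction. Part (d) shows that releasing random branches of the search keeps the overhead nearly linear in the budget.

### 3.2 Unrestricted logistic generators

Fix a feature map $\varphi$ from states to $\{0,1\}^d$. Let $\mathcal G_\varphi$ consist of the binary generators

$$g_w(1\mid s)=\sigma(\langle w,\varphi(s)\rangle),\qquad w\in\mathbb R^d,$$

where $\sigma(v)=1/(1+e^{-v})$. The decoder draws $N$ rollouts of $M$ tokens and votes on the final token.

**Theorem 7 (Voting interpolates between $d$ and $d^2$).** *Let $d\ge5$ and $M\ge d$, let $N$ be odd, and let $\mathcal X$ be infinite. Then*

$$c\min\Big\{1,\frac{d\min\{d,\sqrt N\}}{n}\Big\}\le\sup_\varphi\mathcal R_n(\mathcal G_\varphi,0)\le C\,\frac{d\min\{d,\sqrt N\}}{n}\log^{3/2}(2MNn).$$

*The lower bound holds even if only the law of the winning answer must be learned.*

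Thus $d^2$ votes can remove the factor-$d$ advantage of full traces, although every example is still a complete rollout of the generator.

### 3.3 Unknown judges

The teacher's verifier or process scorer need not be available. Consider a judge-based decoder with $\mathcal A_0=\{1,\dots,K\}$. Suppose each call samples a text $u\sim g(\cdot\mid s)$ and attaches the report $J(s,u)$, where $s$ consists of the prompt and the preceding texts.

**Corollary 8 (Hidden reports).** *Suppose $g$ belongs to a known class of dimension at most $V$, and $J$ to a known class of VC-subgraph dimension at most $V'$. If the step reports are erased from all outputs, the law of the remaining output is learnable with the bound of Theorem 3 at*

$$\eta=\alpha+\frac{(V+V')\log(2KTn)}{n}.$$

## 4 Why published steps are simple

We begin the proof of Theorem 3. The claim is trivial for $n<4$. Otherwise, split the data into four blocks of size $m=\lfloor n/4\rfloor$. Put $\Lambda=Tn$, and let $\eta$ be as in the theorem.

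Write $\mu=P_X\otimes S$ and $\mu_\star=P_X\otimes P_{g_\star}$. Let $\widehat\mu_j$ be the empirical law of block $j$. For every event $F$, we have $(\sqrt{\mu F}-\sqrt{\mu_\star F})^2\le2\alpha$, so

$$\mu F\le2\mu_\star F+4\alpha,\qquad \mu_\star F\le2\mu F+4\alpha. \tag{3}$$

We use a standard relative-deviation bound, proved in Appendix A.

**Lemma 9.** *Suppose a family of events has at most $\Pi$ membership patterns on any $2m$ points. If $\widehat\nu$ is the empirical law of $m$ independent draws from $\nu$, then*

$$\mathbb E\sup_F(\nu F-2\widehat\nu F)\le\frac{3\log\Pi}{m},\qquad \mathbb E\sup_F(\widehat\nu F-2\nu F)\le\frac{3\log\Pi}{m}.$$

By Sauer's lemma, any $k$ fixed comparisons $g(a\mid s)>r$ have at most $(k+1)^V$ joint outcomes over $\mathcal G$. The same holds for comparisons $g(a\mid s)<r$. Each family below is determined on $2m$ examples by at most $2mT\Lambda^3$ comparisons of one type. The bound in Lemma 9 is therefore always at most $C\eta$.

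**A reference generator.** Step probabilities can be arbitrarily small, so we first locate their scale. Define

$$D(g,g')=\{(x,y):g(a\mid s)>\Lambda g'(a\mid s)\text{ for some }(s,a)\in y\}.$$

A call to $g'$ returns such a step with probability at most $1/\Lambda$. Every published step comes from one of at most $T$ calls. Hence

$$P_{g',x}(D(g,g'))\le1/n \tag{4}$$

for all $g,g',x$, however the decoder selects its output.

Choose $\bar g\in\mathcal G$ to minimize $\max_{g\in\mathcal G}\widehat\mu_1D(g,\bar g)$. Then

$$\widehat\mu_1D(g_\star,\bar g)\le\max_{g\in\mathcal G}\widehat\mu_1D(g,g_\star).$$

By (3), (4), and Lemma 9, the right side has expectation at most $C\eta$. Applying Lemma 9 to the family $\{D(g_\star,g):g\in\mathcal G\}$ gives $\mathbb E\,\mu D(g_\star,\bar g)\le C\eta$. Set $O=D(g_\star,\bar g)\cup D(\bar g,g_\star)$. Another use of (3) and (4) yields

$$\mathbb E\,\mu_\star O\le C\eta. \tag{5}$$

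**Cells.** The *code* of $g$ on $(x,y)$ lists the outcomes of the comparisons

$$g(a\mid s)>j\Lambda^{-2}\bar g(a\mid s),\qquad (s,a)\in y,\quad 1\le j\le\Lambda^3.$$

Partition $\mathcal G$ into cells according to the codes on block 2. The number of cells is at most $\exp(CV\log(2Tn))$. Let $\mathcal C_\star$ be the cell containing $g_\star$.

**Proposition 10.** *Let $X_1,\dots,X_m$ be independent draws from $P_X$, independent of blocks 1 and 2. Then*

$$\mathbb E\sup_{g\in\mathcal C_\star}\frac1m\sum_{i=1}^m e_{X_i}(g_\star,g)\le C\eta.$$

*Proof.* Let $F_g$ be the event that the codes of $g$ and $g_\star$ differ. Outside $O$, each published step satisfies $g_\star\le\Lambda\bar g$ and $\bar g\le\Lambda g_\star$. Outside $O\cup F_g$, each published step therefore satisfies

$$g\ge g_\star-\Lambda^{-2}\bar g\ge(1-1/\Lambda)g_\star.$$

There are at most $T$ such steps, so

$$e_x(g_\star,g)\le1/n+P_{g_\star,x}(O)+P_{g_\star,x}(F_g). \tag{6}$$

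Every $g\in\mathcal C_\star$ has $\widehat\mu_2F_g=0$. Condition on block 1, and apply Lemma 9 and (3). This gives

$$\mathbb E\sup_{g\in\mathcal C_\star}\mu_\star F_g\le C\eta.$$

For the analysis only, draw $Y_i\sim P_{g_\star,X_i}$. Jensen's inequality and Lemma 9 with $\nu=\mu_\star$ give

$$\mathbb E\sup_{g\in\mathcal C_\star}\frac1m\sum_iP_{g_\star,X_i}(F_g)\le\mathbb E\sup_{g\in\mathcal C_\star}\frac1m\sum_i\mathbf 1\{(X_i,Y_i)\in F_g\}\le C\eta.$$

Combine this with (5) and (6). ∎

## 5 From exposure to trajectory risk

Proposition 10 controls only one of the two exposures in (2). A member of $\mathcal C_\star$ may agree with $g_\star$ on nearly everything the teacher publishes, yet produce an unseen trace that always wins the search. We exclude such members without knowing $g_\star$.

For a cell $\mathcal C$ and prompts $\mathbf x=(x_1,\dots,x_m)$, define

$$U_{\mathcal C}(g;\mathbf x)=\sup_{g'\in\mathcal C}\frac1m\sum_{i=1}^m e_{x_i}(g,g').$$

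This is small when every member of the cell nearly matches or exceeds $g$ on the steps that $g$ itself would publish. It is determined by the decoder and the prompts. Choose $g_{\mathcal C}(\mathbf x)\in\mathcal C$ within $1/n$ of the infimum of $U_{\mathcal C}(\cdot\,;\mathbf x)$, using a rule that is symmetric in the prompts.

For $\widetilde g=g_{\mathcal C_\star}(\mathbf x)$, both $\widetilde g$ and $g_\star$ belong to the cell. Therefore

$$\frac1m\sum_i\big[e_{x_i}(g_\star,\widetilde g)+e_{x_i}(\widetilde g,g_\star)\big]\le U_{\mathcal C_\star}(g_\star;\mathbf x)+U_{\mathcal C_\star}(\widetilde g;\mathbf x)\le2U_{\mathcal C_\star}(g_\star;\mathbf x)+\frac1n. \tag{7}$$

Take $X_1,\dots,X_{m-1}$ from block 3. For each cell, define a predictor by inserting the test prompt into this list:

$$Q_{\mathcal C,x}=P_{g_{\mathcal C}(X_1,\dots,X_{m-1},x),\,x}.$$

Let $X_m$ be an independent test prompt and put $\widetilde g=g_{\mathcal C_\star}(X_1,\dots,X_m)$. Exchangeability, followed by (2), (7), and Proposition 10, gives

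$$\mathbb E\,h^2(P_{g_\star,X_m},Q_{\mathcal C_\star,X_m})=\mathbb E\,\frac1m\sum_{i=1}^mh^2(P_{g_\star,X_i},P_{\widetilde g,X_i})\le C\omega(\eta). \tag{8}$$

It remains to choose a cell. We use the finite-model case of conditional rho-estimation (Baraud & Birgé, 2018; see also Rohatgi et al., 2025).

**Lemma 11 (Finite selection).** *Given conditional laws $Q_1,\dots,Q_L$ and $m$ independent examples from $P_X\otimes S$, a rule that does not use $P_X$ selects $\widehat Q$ among them with*

$$\mathbb E\,\mathbb E_Xh^2(S_X,\widehat Q_X)\le C\Big[\min_\ell\mathbb E_Xh^2(S_X,Q_{\ell,X})+\frac{\log(2L)}m\Big].$$

Apply this rule to the predictors $Q_{\mathcal C}$ on block 4. The last term is at most $C\eta$. The triangle inequality passes between $S$ and $P_{g_\star}$ at the cost of a constant factor and an additive $C\alpha$. Together with (8), this proves Theorem 3. ∎

The chosen generator depends on the test prompt, so the learner is improper. If $P_X$ is known, replace the average in $U_{\mathcal C}$ by $\mathbb E_X$. The same argument then gives the bound with a single generator from $\mathcal G$.

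## 6 Lower bound and interpretation

We use the following form of Assouad's lemma.

**Lemma 12.** *Suppose $k$ prompts each have mass $\lambda/k$, and instances are indexed by $\{0,1\}^k$. Assume that flipping bit $i$ changes the law of the whole sample by at most $1/2$ in total variation, and changes the target at prompt $i$ by at least $H$ in $h^2$. Then every learner has risk at least $\lambda H/8$ on some instance.*

*Proof.* For two neighboring instances, the losses of any prediction at prompt $i$ sum to at least $H/2$. Their sample laws have overlap at least $1/2$. The average of the two expected losses is thus at least $H/8$. Average over instances and sum over prompts. ∎

**Proof of Theorem 4.** Fix a prompt $x$ and generators $g_0,g_1$. Put

$$H=h^2(P_{g_0,x},P_{g_1,x}),\qquad e=e_x(g_0,g_1)+e_x(g_1,g_0).$$

Choose distinct prompts $x_{j,t}$, for $j\le V$ and $t\le n$, with the same first coordinate as $x$. Choose one further neutral prompt. For each step $a$ and each tag $u\in\{\varnothing\}\cup\{0,1\}^n$, choose a step $[a,u]$ with the same report as $a$. All these steps can be distinct because the second coordinate is infinite.

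The class is indexed by matrices $B\in\{0,1\}^{V\times n}$, with rows $B_j$. Consider a state $s$ made of $x_{j,t}$ and steps of the form $[a,u]$. Let $\bar s$ be obtained by erasing the tags and replacing the prompt with $x$. With $b=B_{j,t}$, set

$$g_B([a,\varnothing]\mid s)=\min\{g_0(a\mid\bar s),g_1(a\mid\bar s)\},$$

$$g_B([a,B_j]\mid s)=\big(g_b(a\mid\bar s)-g_{1-b}(a\mid\bar s)\big)_+.$$

These probabilities sum to one. At all other states, let the generators $g_B$ coincide.

For a fixed state and step, the probability is either independent of $B$ or a constant multiple of $\mathbf 1\{B_j=u\}$. Two such indicators for the same row cannot be shattered. The class therefore has dimension at most $V$.

The decoder ignores tags. Its run at $x_{j,t}$ is a run of $g_b$ at $x$ in which the marked steps carry the tag $B_j$. Erasing tags shows that flipping $B_{j,t}$ moves the target at $x_{j,t}$ by at least $H$. At another prompt in row $j$, the flip changes only the content of the nonempty tags. Such a tag is published with probability at most $e$. Other rows are unaffected.

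Let $\eta=\max\{\alpha,V/n\}$ and $\lambda=\eta/(4(\eta+e))$. Spread mass $\lambda$ uniformly over the prompts $x_{j,t}$, and put the rest on the neutral prompt.

If $\eta=V/n$, use realizable data. A flip changes the sample law by at most

$$n\Big(\frac{\lambda}{Vn}+\frac{\lambda e}{V}\Big)\le\frac14+\frac14.$$

If $\eta=\alpha$, let $S$ replace every output containing a nonempty tag by one fixed output. Its misspecification is at most $\lambda e\le\alpha$. A flip now affects only its own prompt, so it changes the sample law by at most $1/4$.

In both cases, Lemma 12 gives risk at least $\eta H/(32(\eta+e))$. Taking the supremum over $x,g_0,g_1$ gives $\omega(\eta)/32\ge\omega(\alpha+V/n)/64$. ∎

The hard generator carries out an informative computation only on marked steps. The selection depends on that computation, while the student rarely sees it. Theorem 3 shows that, in the worst case and up to a logarithm, selection causes no other statistical difficulty.

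Selection can also help. Consider $V$ prompts whose answers have probabilities $1/2\pm1/(4\sqrt N)$. One unselected rollout has KL divergence $O(1/N)$ between the two signs. Pinsker's inequality and Lemma 12 then show that predicting the vote from unselected rollouts needs $\Omega(VN)$ examples at small constant error. By Theorem 6(b), $\widetilde O(V\sqrt N)$ voted traces suffice for every class of dimension $V$.

## 7 Related work

**Learning from full traces.** Joshi et al. (2025) introduced deterministic autoregressive PAC learning. Horizon-free and optimal rates followed (Hanneke et al., 2026; Li, 2026; Altabaa et al., 2026). Foster et al. (2024) and Rohatgi et al. (2025) analyze stochastic trajectories in Hellinger distance. The closest work is Dewasurendra (2026), whose contrast between observed and marginalized paths motivates our question. That paper treats plain sampling, for which it gives a proper learner and a high-probability bound. Doron-Arad et al. (2026a,b) prove quadratic end-to-end lower bounds. Our logistic construction borrows the storage of a row of bits in one weight, and its extraction by binary search, from the latter paper.

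**Training on selected outputs.** Huang et al. (2025) analyze fine-tuning on best-of-$N$ responses using finite policy classes and coverage. Rajaraman et al. (2026) analyze verifier-filtered traces with the goal of answer accuracy. We ask for the output law of an arbitrary decoder, with complexity measured on the generator before decoding. Lemma 11 gives $O(\log(2|\mathcal G|)/n)$ for every decoder, so a cardinality bound cannot distinguish the procedures in Theorem 6. We are not aware of an earlier decoder-wise characterization.

**Statistical tools.** Describing minimax rates by a two-point modulus goes back to Donoho & Liu (1991). Our reference generator adapts the coverage tournament of Chen et al. (2025). Empirical cells followed by validation appear in Buescher & Kumar (1996), and the exchangeability step follows Haussler et al. (1994). Labels that reveal a hypothesis were used for multiclass lower bounds by Daniely & Shalev-Shwartz (2014). The new ingredients are the exposure modulus, the choice (7) within each cell, and the conversion of an arbitrary pair of generators into a hard class.

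## 8 Conclusion

The value of a selected trace depends on how often the steps that influence selection are themselves published. For judge-based decoders that publish a nonempty trace, the exposure modulus determines the worst-case risk up to a logarithm. Ranking preserves the full-trace rate, voting costs the square root of the number of votes, and beam search can cost exponentially more. Efficient learners, and the moduli of particle filters and Monte Carlo tree search, remain open.

## Reproducibility Statement

The paper contains no experiments. Sections 4–6 prove the general bounds, and the appendices prove the remaining statements. Apart from textbook inequalities and Sauer's lemma, the proofs use one external result, stated as Lemma 11.

## A COUNTING AND SYMMETRIZATION

We prove Lemma 9. Introduce an independent second sample. Let $f_i,f_i'$ be the indicators of $F$ at the two $i$th points. By Jensen's inequality, both expectations in the lemma are at most

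$$\frac1m\mathbb E\sup_F\sum_i(f_i'-2f_i)=\frac3m\mathbb E\sup_F\sum_i\Big[\frac{\varepsilon_i}2(f_i'-f_i)-\frac16(f_i+f_i')\Big],$$

where the $\varepsilon_i$ are independent uniform signs. Condition on the points. For each fixed $F$, the exponential of the last sum has mean at most one, because $\cosh(1/2)\le e^{1/6}$. There are at most $\Pi$ distinct sums. Their expected maximum is at most $\log\Pi$, which proves the lemma.

Section 4 also applies Sauer's bound to comparisons $g(a\mid s)<r$. Take complements, choose one generator for each pattern, and lower each threshold slightly. On these finitely many generators, the non-strict comparisons become strict ones with the same outcomes.

## B MODULI OF STANDARD DECODERS

Fix $x,g,g'$, and abbreviate $e=e_x(g,g')$ and $e'=e_x(g',g)$. Under either generator, an unmarked step $a$ at state $s$ has probability $\min\{g(a\mid s),g'(a\mid s)\}$.

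We can therefore fill a fixed tree jointly for the two generators. The root is *common*. Along an edge leaving a common node, either both sides receive the same unmarked step, or both receive marked steps. In the first case the child is common. Below a node that is not common, the sides proceed independently. On each side, a node is common exactly when its trace has no mark.

### B.1 Ranking

The winner under $g$ fails to be common with probability $e$. The winner under $g'$ fails with probability $e'$. Share the ranking randomness, so that common leaves have the same ranks on both sides. If both winners are common, each is the best common leaf, and they coincide. Thus

$$h^2(P_{g,x},P_{g',x})\le\mathrm{TV}(P_{g,x},P_{g',x})\le e+e'.$$

This proves Theorem 6(a).

### B.2 Voting

Put the rollouts in a shared uniformly random order. Each side publishes the first rollout with its winning answer. Let $Y$ be the output under $g$. Let $Y_0$ be the result of applying the same rule to the common rollouts alone, or a special symbol if there are none. We bound $\Pr(Y\ne Y_0)$.

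For an answer $a$ of probability $\pi_a>0$ under $g$, let $\rho_a$ be the probability that a rollout with that answer contains a mark. Let $F_a(t)$ be the probability that $a$ wins when each vote equals $a$ with probability $t$ and otherwise follows the conditional law of the other answers. If $\pi_a=1$, use one dummy alternative. Then

$$e=\sum_aF_a(\pi_a)\rho_a.$$

Reassign every marked vote for $a$ to an independent draw from the other answers. If $a$ wins after this change, then it wins both the original vote and the vote among common rollouts. Hence the probability that $a$ wins the original vote but not the common vote is at most $F_a(\pi_a)-F_a((1-\rho_a)\pi_a)$. If $Y$ is common and its answer wins the common vote, then $Y=Y_0$. Consequently,

$$\Pr(Y\ne Y_0)\le e+\sum_a\big[F_a(\pi_a)-F_a((1-\rho_a)\pi_a)\big]. \tag{9}$$

Fix $a$ and drop the subscript. We have $F(t)=\mathbb Ef(K)$ for $K\sim\mathrm{Bin}(N,t)$. Here $f$ is nondecreasing, takes values in $[0,1]$, and equals one above $N/2$. We claim that, for $u\ge1$ and $0<t<1$,

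$$tF'(t)\le CuF(t)+4Nt\exp(-2(u-1)^2/N). \tag{10}$$

Let $K'\sim\mathrm{Bin}(N-1,t)$. If $t\le3/4$, then

$$tF'(t)=\frac{\mathbb E[(K-Nt)f(K)]}{1-t}\le4uF(t)+4\,\mathbb E[K\mathbf 1\{K>Nt+u\}].$$

The last expectation equals $Nt\Pr(K'>Nt+u-1)$, so Hoeffding's inequality gives (10). If $t>3/4$, Hoeffding's inequality gives

$$F'(t)=N\,\mathbb E[f(K'+1)-f(K')]\le N\Pr(K'\le N/2)\le C.$$

In that case $F(t)\ge1/2$, by Markov's inequality for $N-K$. This proves (10).

For $\rho\le1/2$, divide (10) by $t$ and integrate over $[(1-\rho)\pi,\pi]$. Since $F$ is nondecreasing,

$$F(\pi)-F((1-\rho)\pi)\le Cu\rho F(\pi)+4N\pi\exp(-2(u-1)^2/N).$$

For $\rho>1/2$, the same bound follows from $F(\pi)\le2\rho F(\pi)$. Take $u=1+\sqrt{N\log(N/\eta)/2}$ and sum in (9). This gives $\Pr(Y\ne Y_0)\le Cue+4\eta$.

The variable $Y_0$ is the same on both sides. Adding the corresponding bound for $g'$ yields

$$h^2(P_{g,x},P_{g',x})\le Cu(e+e'+\eta).$$

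Thus $\omega(\eta)\le Cu\eta$, which is the upper bound in Theorem 6(b).

For the lower bound, take two traces with different answers. Let $g$ and $g'$ generate only these traces and choose the first with probabilities $1/2\pm1/(4\sqrt N)$. They differ at one branching state, and $e,e'\le1/\sqrt N$. The majority probability has derivative

$$N\binom{N-1}{(N-1)/2}[t(1-t)]^{(N-1)/2}\ge\frac7{16}\sqrt N\qquad\text{for }|t-\tfrac12|\le\frac1{4\sqrt N}.$$

The two laws of the winning answer therefore satisfy

$$\mathrm{TV}\ge1/5,\qquad h^2\ge1/50. \tag{11}$$

Substitution in Definition 2 completes part (b).

### B.3 Beam search

Use binary reports and a constant second coordinate. Both generators choose the first report fairly. After a first report $0$, both choose the second fairly. After a first report $1$, the second is $1$ under $g$ and $0$ under $g'$. The third report is always $0$. Order the scores so that

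$$00\succ11\succ01\succ10\quad\text{at depth two},\qquad 010\succ000\succ\text{all others}\quad\text{at depth three}.$$

The generators differ only after the prefix $1$, which has one distinct child. If the prefix $0$ is sampled, one of its descendants therefore survives and is published. Hence $e=e'=2^{-N}$.

With probability $(1-2^{1-N})^2\ge1/4$, both first reports appear and both children of $0$ appear. Under $g$, the beam is then $\{00,11\}$ and the output is $000$. Under $g'$, the beam is $\{00,01\}$ and the output is $010$. In every other case, the two sides agree on whether $010$ is published. Thus $\mathrm{TV}\ge1/4$ and $h^2\ge1/32$. This proves Theorem 6(c).

### B.4 Releasing a random branch

Couple the two runs of the modified decoder until the first marked call. Let $r$ be the probability that such a call occurs, so that $\mathrm{TV}\le r$. Given a marked call, the modified decoder publishes its node with probability at least $1/(2T)$. Hence $e\ge r/(2T)$ and $h^2\le2Te$. This proves Theorem 6(d).

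## C LOGISTIC VOTING DETAILS

**Upper bound.** Here $V\le d$ and $T=MN$. Theorem 3 and Theorem 6(b) give risk at most

$$C\,\frac{d\sqrt N\log^{3/2}(2MNn)}n.$$

For the other bound, group weight vectors by the outcomes of

$$\sigma(\langle w,v\rangle)>\frac j{Tn},\qquad v\in\{0,1\}^d,\quad 1\le j<Tn.$$

There are at most $(2^dTn+1)^d$ groups. Two generators in one group differ by at most $1/(Tn)$ in total variation at every state. Their decoded laws differ by at most $1/n$. Apply Lemma 11 to one representative per group. The risk is at most $Cd(d+\log(2Tn))/n$. The smaller of the two bounds gives the claim.

**Lower bound.** Let $k=\lfloor(d-3)/2\rfloor$ and $\rho=1/(2\sqrt N)$. For $B\in\{0,1\}^{k\times k}$, put $m_j=\sum_tB_{j,t}2^{k-t}$. For a scale $\tau>0$, use these coordinates:

- $k$ selectors, with weights $\tau(m_j+1/2)$;
- $k$ digit coordinates, with weights $-\tau2^{k-t}$;
- three control coordinates, with weights $\sigma^{-1}(\rho)$, $\tau$, and $-\tau$.

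The following feature map does not depend on $B$. At prompt $x_{j,t}$, activate only the first control coordinate. The first token is then $1$ with probability $\rho$. If it is $0$, use the zero feature vector from then on, so all later tokens are fair.

If it is $1$, the next $k$ tokens are digits. For digit $i$, activate selector $j$, digit coordinate $i$, and every earlier digit coordinate at which a $1$ was written. If the earlier digits are correct, the logit is at least $\tau/2$ when $B_{j,i}=1$ and at most $-\tau/2$ otherwise. Continue with fair tokens until position $M$. There, use the last two control coordinates to copy written digit $t$. A neutral prompt has zero features throughout.

Let $\tau\to\infty$. For fixed $n$, the sample laws and targets converge in total variation, so it suffices to prove the bound in the limit.

At $x_{j,t}$, the final token equals $B_{j,t}$ with probability $1/2+1/(4\sqrt N)$. By (11), flipping this bit moves the law of the winning answer by at least $1/50$ in $h^2$.

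Given the winning answer, the published trace has the law of one rollout conditioned on that answer. It therefore starts with $1$ with probability at most $2\rho=1/\sqrt N$. At other prompts in row $j$, the flip changes only the digits on such traces. Other rows are unaffected.

Spread mass $\lambda$ uniformly over the $k^2$ prompts and put the rest on the neutral prompt. One flip changes the sample law by at most

$$n\lambda\Big(\frac1{k^2}+\frac1{k\sqrt N}\Big).$$

This is at most $1/2$ for $\lambda=\min\{1,k\min\{k,\sqrt N\}/(4n)\}$. Lemma 12 proves the lower bound in Theorem 7.

## D UNKNOWN JUDGES AND FINITE ALPHABETS

**Proof of Corollary 8.** A pair $(g,J)$ defines a generator of reports and texts. Choose the reference $\bar g$ from the text class as in Section 4. Inequality (4) still holds, since each published text comes from a call.

Extend the code of $(g,J)$ by the values of $J$ on all published steps. This code is a function of the observed texts. The number of patterns on $2m$ examples grows by a factor of at most $(2mTK+1)^{V'}$.

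If two extended codes agree, the reports agree along the trace. The step likelihood ratios of the combined generators then equal those of the text generators. Hence (6) and Proposition 10 hold for the combined generators. Construct the predictors as in Section 5 and erase their reports. Erasure cannot increase Hellinger distance, so (8) persists. Lemma 11 finishes the proof. ∎

**Polynomial path models.** The lower bounds for voting and beam search do not need an infinite token alphabet. Their pairs $g_0,g_1$ use finitely many steps. For any such pair, the class in Section 6 can be approximated by a $(V,2)$ polynomial path model with $n+2$ tokens per step.

Spell a step as a flag, then $n$ tag bits, then the original step $a$. The flag is $1$ with probability $1-\sum_a\min\{g_0(a\mid\bar s),g_1(a\mid\bar s)\}$. If it is $0$, write zeros and draw $a$ from the normalized minimum. If it is $1$, write the tag and draw $a$ from the normalized excess $(g_b-g_{1-b})_+$, where $b$ is written bit $t$.

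Only the tag depends on the parameters. For a bit string $u$ and small $\gamma>0$, put $\xi(u)=\sum_iu_i\gamma^i$. After the partial tag $u$ in row $j$, write $1$ with probability

$$\frac{(\theta_j-\xi(u0))^2}{(\theta_j-\xi(u0))^2+(\theta_j-\xi(u1))^2}.$$

The denominator is positive for all real $\theta_j$. At $\theta_j=\xi(B_j)$, each bit following a correct prefix is wrong with probability $O(\gamma^2)$. As $\gamma\to0$, the experiment converges in total variation to that of Section 6. Its lower bound persists up to an arbitrarily small loss.

## E FURTHER SCOPE AND LIMITATIONS

The decoder accesses the generator by sampling, and every published step must come from a call. Procedures that read exact token probabilities, such as beam search ranked by model likelihood, are outside Definition 1.

Corollary 5 is a worst-case statement over classes of a given dimension. A particular class can be easier, as the $d^2$ ceiling in Theorem 7 shows. The polynomial construction in Appendix D uses steps whose length grows with $n$. The upper bound in Theorem 7 covers features given by the last $d$ tokens, but its lower bound uses a designed feature map.

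All guarantees concern expected risk, and we give no efficient implementation of the learner. We also leave open the exact logarithmic factor in (1) for individual decoders.
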